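# Identification at the Zero Lower Bound without Invertibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that use the zero lower bound (ZLB) to identify the effects of monetary policy assume that no variable is missing from the VAR. This paper asks what the ZLB identifies when an unknown number of variables is omitted, so that the shocks cannot be recovered from the data. For smooth shock distributions, including the Normal, the policy rate and one outcome identify the response of both series to the bound at every horizon. If unconventional policy is ineffective, this is the impulse response to a monetary policy shock. Under a persistence condition, the dynamic effect of the rate on the outcome can be estimated at rate $\sqrt T$, using only functions of the two series' own lags as instruments. The efficacy of unconventional policy, however, is not identified. Every stable Gaussian censored and kinked VAR is a marginal of a larger one with any prescribed efficacy below one, including zero.

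## 1. Introduction

Mavroeidis (2021) showed that the zero lower bound on nominal interest rates is a source of identification: the kink it creates in a structural vector autoregression (SVAR) reveals the causal effect of monetary policy. His argument treats the variables in the VAR as the whole economy. In practice, central banks respond to many things that are missing from a small VAR, such as the natural rate of interest. Shocks then outnumber the observed series, and invertibility fails even away from the bound. This paper asks which conclusions drawn from the ZLB survive.

The main idea is that the bound acts like a sequence of contractionary policy shocks. These shocks are endogenous, so their effects are confounded with those of the omitted variables that pushed the economy to the bound. However, in a linear economy, forecasts satisfy a linear recursion in the horizon, and a suitable lag polynomial removes all their predictability. Forecasts of the shocks created by the bound satisfy no such recursion. Whatever remains predictable after filtering is therefore due to the bound.

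There are three findings. First, the response to the bound is point identified at all horizons, whatever the number of omitted variables (Proposition 1). Second, sufficiently lagged nonlinear functions of the data are valid and relevant instruments for the effect of the policy rate. They give a $\sqrt T$-consistent estimator that requires no knowledge of the dimension of the economy or the distribution of the shocks (Propositions 2 and 3). Third, the efficacy of unconventional policy cannot be separated from omitted variables. Full efficacy remains testable, but no lower value can be refuted (Proposition 4).

Earlier work on SVARs with a lower bound, including Aruoba et al. (2022) and Ikeda et al. (2024), has as many shocks as observed series. The most general identification result for endogenously nonlinear SVARs, by Duffy and Mavroeidis (2026), is nonparametric, but it also requires the shocks to be functions of current and lagged observables. Identification by heteroskedasticity or higher moments typically relies on invertibility too (Montiel Olea et al., 2022). Gouriéroux et al. (2020) relax it in square systems with independent non-Gaussian shocks. External instruments dispense with it altogether (Stock and Watson, 2018; Plagborg-Møller and Wolf, 2022). The results below show that the ZLB shares this robustness, with no external instrument and even with Gaussian shocks.

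Section 2 illustrates the argument in a bivariate model. Section 3 gives the general results on identification and estimation. Section 4 turns to tests of unconventional policy, and Section 5 concludes. Proofs are in the Appendix.

## 2. Simultaneous equations model

Take the kinked model of Mavroeidis (2021, Section 2), which has no unconventional policy, and let the natural rate vary over time:

$$
\pi_t=c+\beta(r_t-r_t^n)+\varepsilon_{1t},\qquad r_t=\max(r_t^n+\gamma\pi_t+\varepsilon_{2t},\,0). \tag{1}
$$

Here $\gamma\beta<1$, the natural rate $r^n_t$ is an unobserved AR(1) process with root $\rho\in(0,1)$, and the three shocks are independent and Normal. Without the bound, the policy rate would be

$$
w_t=r_t^n+\frac{\gamma c+\gamma\varepsilon_{1t}+\varepsilon_{2t}}{1-\gamma\beta}.
$$

With the bound, $r_t=w_t+\nu_t$, where $\nu_t=\max(-w_t,0)$ will be called the *wedge*. Quasi-differencing removes the natural rate from the inflation equation:

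$$
\pi_t-\rho\pi_{t-1}=\text{constant}+\beta(r_t-\rho r_{t-1})+\text{error}_t. \tag{2}
$$

The error involves only shocks dated $t$ and $t-1$, so anything dated $t-2$ or earlier is a valid instrument.

Without the bound, all these instruments are irrelevant, because $w_t-\rho w_{t-1}$ also involves only shocks dated $t$ and $t-1$. With the bound, the regressor contains $\nu_t-\rho\nu_{t-1}$. This term has mean $(1-\rho)E\nu_t>0$, but its conditional mean given a very high $r_{t-2}$ is close to zero. The instruments are now relevant.

The example also shows a difficulty. Past values of $w_t$, including the unobserved negative ones, carry information about the natural rate. Lags of the shadow rate therefore help to forecast the data, although there is no unconventional policy.

*Connection to other literatures.* Identification of a linear equation from a nonlinear first stage is familiar in microeconometrics (Escanciano et al., 2016). In control theory, nonlinear feedback is known to help identify a system operating in closed loop (Gustavsson et al., 1977). The task here is to prove the rank condition when the feedback depends on a hidden state of unknown dimension. The use of high-rate histories is a form of identification at infinity (Chamberlain, 1986). That omitted variables reveal themselves at a point of bunching is the idea behind the exogeneity test of Caetano (2015).

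## 3. SVAR with an occasionally binding constraint and omitted variables

Let $X_t=(X_{1t}',r_t)'$ contain all $k$ variables of the economy, and normalize the bound to zero. The reduced form of the censored and kinked SVAR (CKSVAR) in Mavroeidis (2021, Proposition 2) can be written as

$$
\Phi(L)X_t=c+\vartheta(L)\nu_t+u_t,\qquad r_t\ge0,\quad \nu_t\ge0,\quad r_t\nu_t=0. \tag{3}
$$

The polynomials $\Phi$ and $\vartheta$ have degree at most $p$, $\Phi(0)=I$, and the last element of $\vartheta_0$ is one. The wedge $\nu_t$ is the amount by which the reduced-form shadow rate falls below zero. The other elements of $\vartheta_0$ are the kink coefficients, and $\vartheta_1,\dots,\vartheta_p$ are the coefficients on the latent lags.

The econometrician observes only a subvector $Y_t=(y_t',r_t)'$ and knows neither $k$ nor $p$. Let $\mathcal F_t$ be generated by $(X_s,\nu_s,u_s)_{s\le t}$, and $\mathcal Y_t$ by $(Y_s)_{s\le t}$.

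**Assumption 1.** $\det\Phi(z)\ne0$ for $|z|\le1$. The process $(X_t,\nu_t,u_t)$ is strictly stationary with finite variance, $\bigcap_t\mathcal F_t$ is trivial, and $E(u_t\mid\mathcal F_{t-1})=0$. Both $Er_t$ and $\bar\nu:=E\nu_t$ are positive.

Duffy et al. (2023) give conditions for stationarity and ergodicity of the CKSVAR. Inverting $\Phi$ and keeping the observed rows gives

$$
Y_t=W_t+\theta(L)\nu_t. \tag{4}
$$

Here $W_t$, the observed part of $\Phi(L)^{-1}(c+u_t)$, is what $Y_t$ would be without the bound. Its last element is denoted $w_t$. The *response to the bound*, $\theta(L)=\sum_j\theta_jL^j$, is the observed part of $\Phi(L)^{-1}\vartheta(L)$. It has blocks $\theta^y$ and $\theta^r$, with $\theta^r_0=1$. Representing a bound by endogenous shocks is a standard solution device (Holden and Paetz, 2012).

To interpret $\theta$, let $r_t^*$ be the structural shadow rate, so that $r_t=\max(r_t^*,0)$. Let policy act through the effective stance $r_t^e=\lambda r_t^*+(1-\lambda)r_t$, where $\lambda\in[0,1]$ is the efficacy of unconventional policy. This is the specification suggested at the end of Section 4 of Mavroeidis (2021). With $\iota$ the last unit vector, the structural model is

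$$
A(L)\begin{pmatrix}X_{1t}\\ r^e_t\end{pmatrix}=c_0+\varepsilon_t+\iota\,(r_t^e-r_t^*). \tag{5}
$$

The matrix $A(0)$ is invertible and its last diagonal element is one, so the last row is a rule for $r_t^*$. The response to a policy shock in the absence of the bound is $\Theta(L)=A(L)^{-1}\iota$. The coherency condition is $\kappa^{-1}:=(1-\lambda)\Theta_0^r+\lambda>0$. Since $r^e_t-r_t^*=(1-\lambda)(r_t-r_t^*)$ and $r_t-r_t^e=\lambda(r_t-r^*_t)$, the reduced form has $\nu_t=(r_t-r_t^*)/\kappa$ and

$$
\Phi(L)^{-1}\vartheta(L)=\kappa\,[(1-\lambda)\Theta(L)+\lambda\iota]. \tag{6}
$$

If $\lambda=0$, then $\theta$ is the impulse response to a policy shock that raises the rate by one point on impact. For any $\lambda<1$, $\theta^y$ is that response up to one positive factor common to all outcomes and horizons.

### 3.1 Identification

#### 3.1.1 Identification of impulse responses

**Assumption 2.** $u_t$ is independent of $\mathcal F_{t-1}$ and has a density $f$. For some vector $\delta$ with last element one and some $C<\infty$, the directional derivatives of $f$ satisfy $\int|\partial_\delta^lf|\le C^l\,l!$ for all $l\ge1$.

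By Cauchy's estimates, this holds for the nonsingular Normal and multivariate Student distributions. It also holds if the structural shocks are independent with densities, and one that moves the rate on impact is Normal, Student or logistic. Neither $f$ nor $\delta$ needs to be known.

**Proposition 1.** *In the class of models that satisfy Assumptions 1 and 2, with any $k$ and $p$, the distribution of $(Y_1,\dots,Y_{h+1})$ identifies $\theta_0,\dots,\theta_h$. The distribution of the process $Y$ also identifies that of $W$.*

*Remarks.* 1. The result holds when $y_t$ is empty. The interest rate alone thus separates the propagation of policy, $\theta^r$, from the persistence that $w_t$ inherits from omitted variables. These are hard to distinguish in linear models (Rudebusch, 2002).

2. Assumption 1 alone is not enough. If $W_t$ is i.i.d. with an unrestricted distribution and $\theta_j=0$ for $j\ge1$, any multiple of $\nu_t$ can be absorbed into the outcome component of $W_t$.

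3. The proof uses analytic continuation, a device also used by Fox et al. (2012), and gives no rate of convergence. The next result provides ordinary moment conditions.

#### 3.1.2 Identification by lagged instruments

Let $y_t$ be a scalar, and define the power series

$$
\widetilde\beta(L)=\theta^y(L)/\theta^r(L).
$$

Its constant term is the kink coefficient. When $\lambda=0$, $\widetilde\beta_h$ is the effect on $y_{t+h}$ of raising $r_t$ by one point, holding later rates fixed and letting all omitted variables respond. The general version of (2) is

$$
E\,[\,a(L)y_t-b(L)r_t-c_1\mid\mathcal Y_{t-q-1}]=0, \tag{7}
$$

where $a$ and $b$ are polynomials of degree at most $q$ and $c_1$ is a constant.

Two definitions are needed for the relevance condition. First, call the reciprocals of the zeros of $\det\Phi$ the *roots*, and let $\bar\rho$ be their largest modulus. For large $h$, the autocovariance $\Gamma(h)=\operatorname{cov}(w_{t+h},w_t)$ is an exponential polynomial $\sum_\rho P_\rho(h)\rho^h$, where the bases $\rho$ are roots and each $P_\rho$ is a polynomial. A root *appears in* $\Gamma$ if $P_\rho\neq0$.

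Second, suppose the bound is introduced at date 1 and the rate would otherwise follow a path $x$. The shadow rate and the wedge are then

$$
S_h(x)=x_h+\sum_{j=1}^{h-1}\theta^r_jN_{h-j}(x),\qquad N_h(x)=\max(-S_h(x),0). \tag{8}
$$

**Assumption 3.** At least one of the following holds.

(a) For every $m$ and $\epsilon>0$, some event $B\in\mathcal Y_0$ of positive probability has $E(\nu_1+\dots+\nu_m\mid B)<\epsilon$.

(b) Assumption 2 holds, and some root $\rho$ that appears in $\Gamma$ has two properties:

- (i) for some complex number $v_*$, the path $v_h=\operatorname{Re}(v_*\rho^h)$ has $S_h(v)\ne0$ for infinitely many $h$;
- (ii) either $u_t$ is Normal, or there is a $K\ge1$ such that $\bar\rho^{K+1}<|\rho|$, $E\|u_t\|^{K+2}<\infty$, and $\rho$ is not a product of $j$ roots (repetitions allowed) for any $2\le j\le K$.

Condition (a) says that some observable histories make the bound remote for a long time. It does not require independent or smooth shocks.

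Condition (b) is stated in terms of the parameters and does not require such histories. Part (i) excludes only a noiseless path that comes to rest exactly at the bound in finite time. It is automatic if $\rho>0$, because $v_h=\rho^h$ gives $S_h(v)=\rho^h$. Hence **with Normal shocks, any positive root in $\Gamma$ suffices**. With other smooth shocks that have three moments, it suffices that $\bar\rho$ is itself a root that appears in $\Gamma$.

**Proposition 2.** *Under Assumption 1, equation (7) has, for some $q$, a solution with $a(0)=1$ and $b=\widetilde\beta a$. If Assumption 3 also holds, then every solution of (7), for every $q$, satisfies $b=\widetilde\beta a$. In that case, every model that satisfies Assumption 1 and generates the same distribution of $Y$ has the same $\widetilde\beta(L)$.*

*Remarks.* 1. Assumption 3 is required only of the true model. Competing models may have any dimension and any martingale difference shocks allowed by Assumption 1.

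2. Assumption 3 cannot simply be dropped. Let $r_t=\max(\eta_t-r_{t-1}/2,0)$, with $\eta_t$ i.i.d. standard exponential. Then $E_tr_{t+1}=e^{-r_t/2}$ and $E_tr_{t+2}=1-e^{-r_t/2}/3$. So $a=0$ and $b=1+L/3$ solve (7), although the bound binds with positive probability.

### 3.2 Estimation

Enumerate the indicators of all rectangles with rational corners in $(Y_t,\dots,Y_{t-j})$, $j\geq 0$, so that the $i$th involves at most the $i$ latest observations. Multiply the $i$th indicator by $2^{-i}$ and collect them in $Z_t\in\ell^2$. Set entries that need presample data to zero. For each $q$, minimize

$$
\Big\|\,T^{-1}\sum_{t=q+2}^T[a(L)y_t-b(L)r_t-c_1]\,Z_{t-q-1}\Big\|\quad\text{subject to } a(0)=1. \tag{9}
$$

This is a linear least squares problem. Take the smallest $q$ for which the minimum is at most $T^{-1/4}$, and set $\hat\beta(L)=\hat b(L)/\hat a(L)$.

**Proposition 3.** *Under Assumptions 1 and 3, for each fixed $h$, the vector $\sqrt T(\hat\beta_j-\widetilde\beta_j)_{j\le h}$ converges in distribution to a centered Normal vector.*

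No filtering of the shadow rate is involved. The result is pointwise in the model, and the instruments may be weak when ZLB episodes are few. It covers $\widetilde\beta$ only: I do not establish a rate for estimating $\theta^r$.

## 4. Tests of efficacy of unconventional policy

With no omitted variables, $\lambda=0$ implies that there are no latent lags. Mavroeidis (2021) rejects this restriction in an illustrative three-variable model of the United States. Assuming an unchanged reaction function, he also estimates an upper bound of about one half for $\lambda$. Both inferences depend on the list of variables being complete.

**Proposition 4.** *Let $X_t$ follow (3) under Assumption 1. Suppose $u_t$ is i.i.d. $N(0,\Omega)$ with $\Omega$ nonsingular, and $(X_t,\nu_t)$ is a function of current and past $u_t$. Then, for every $\lambda\in[0,1)$, there is a coherent model (5) with efficacy $\lambda$ in which a subvector has exactly the distribution of the process $X$. This model has $2k+1$ variables, $p$ lags and $2k+1$ independent Normal shocks with positive variances, and it satisfies Assumptions 1 and 2.*

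The added variables are a natural rate and $k$ white noise processes.

*Remarks.* 1. Fix $\lambda_0\in[0,1)$. Suppose a test of $\lambda=\lambda_0$ has level $\alpha$ whatever variables are omitted. Then it rejects with probability at most $\alpha$ under every model in Proposition 4, at every sample size.

2. The hypothesis $\lambda=1$, that the ZLB is irrelevant, remains testable. By (6), it implies $\theta^y=0$ and $\theta^r=1$, and hence $\widetilde\beta=0$.

3. The latent-lag test has another interpretation. With Normal shocks, let $\Phi_W(L)$ be the autoregressive filter that whitens $W_t$. Applying it to (4) shows that latent lags are absent exactly when $\theta(L)=\Phi_W(L)^{-1}\theta_0$. This says that a VAR in the observables propagates the impact effect correctly. It is the restriction that Stock and Watson (2018) use to test invertibility.

4. Suppose the process $X$ of Proposition 4 is observed and $\lambda=0$ is maintained, with the policy shock uncorrelated with the others. Let $\sigma$ be the standard deviation of its impact on the rate. The spectral density of $W$ must dominate the part due to this shock. By Proposition 1, this gives $\sigma\le\bar\sigma$, where
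$$
\bar\sigma^{-2}=\max_{|z|=1}\vartheta(z^{-1})'\Omega^{-1}\vartheta(z).
$$
The proof of Proposition 4 attains every $\sigma\in(0,\bar\sigma)$, so the bound is sharp. It parallels the bound of Plagborg-Møller and Wolf (2022) for external instruments.

## 5. Conclusion

In an economy that is linear apart from the bound, the ZLB identifies dynamic causal effects however many variables are omitted. Under a persistence condition, it also makes the distant past a relevant instrument for the policy rate. It does not reveal how effective unconventional policy is, beyond allowing full efficacy to be refuted. Measuring efficacy requires either a complete set of variables or additional information.

## Appendix A: Proofs

Write $w_t=Ew_t+\sum_{j\ge0}\psi_j'u_{t-j}$, where $\psi_0=\iota$. For $t\ge0$, let

$$
Y^\circ_t=W_t+\sum_{j\ge t}\theta_j\nu_{t-j}
$$

be the value of $Y_t$ if the bound were abolished after date 0. Its components are $y_t^\circ$ and $r_t^\circ$. By (3), (4) and (8), $\nu_t=N_t(r^\circ_1,\dots,r^\circ_t)$ for $t\ge1$. Induction on $n$ gives

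$$
\{r_1,\dots,r_n>0\}=\{r^\circ_1,\dots,r^\circ_n>0\},\quad\text{and on this event } Y_t=Y_t^\circ \text{ for } 1\le t\le n. \tag{10}
$$

Also, $Y_t^\circ-W_t\to0$ in mean square as $t\to\infty$.

### A.1 A smoothing lemma

Fix $n$ and let $U=(u_1',\dots,u_n')'$. Let $\xi_t=\alpha_t+\sum_{s=1}^t\psi_{t-s}'u_s$ for $t\le n$, with $\alpha_t$ measurable with respect to $\mathcal F_0$. One example is $\xi_t=r_t^\circ$.

The lower triangular matrix $M=(\psi_{t-s}'\delta)_{s\le t}$ has unit diagonal. Define $Dx=(M^{-1}x)\otimes\delta$ for $x\in\mathbb R^n$. Replacing $U$ by $U+Dx$ then replaces $\xi$ by $\xi+x$. Below, $H(U)$ is a measurable, possibly complex function of $U$ and $\mathcal F_0$-measurable variables.

**Lemma 1.** *Let Assumption 2 hold.*

*(i) If $H$ is bounded, then $x\mapsto EH(U+Dx)$ is smooth. Its partial derivatives of order $l$ are bounded by $\|H\|_\infty C_n^l\,l!$, where $C_n$ does not depend on $H$.*

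*(ii) Let $j\le n$. Suppose $H(U)$ is square integrable and $H(U+Dx)=H(U)$ for all $x\in\mathbb R^j\times\{0\}$. Then the measure $B\mapsto E[H(U)1\{(\xi_1,\dots,\xi_j)\in B\}]$ has a real-analytic density on $\mathbb R^j$.*

*Proof.* (i) Conditional on $\mathcal F_0$, the expectation is the integral of $H$ against $\prod_sf(u_s-(M^{-1}x)_s\delta)$. Differentiate this product in $L^1$ and apply Assumption 2.

(ii) Let $\varphi(\tau)=E[H(U)\exp(i\sum_{t\le j}\tau_t\xi_t)]$. The shift by $Dx$ multiplies this expectation by $\exp(i\sum_{t\le j}\tau_tx_t)$. For bounded $H$, part (i) therefore gives $\|\tau\|_\infty^l|\varphi(\tau)|\le\|H\|_\infty C_n^l\,l!$. Dividing by $(2C_n)^ll!$ and summing over $l$ yields

$$
|\varphi(\tau)|\le2\|H\|_\infty\exp(-\|\tau\|_\infty/2C_n).
$$

For general $H$, apply this bound to $H1\{|H|\le R\}$. The remainder contributes at most $E|H|^2/R$. Taking $R=\exp(\|\tau\|_\infty/4C_n)$ shows that $\varphi$ decays exponentially. Its inverse Fourier transform is therefore analytic. ∎

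### A.2 Proof of Proposition 1

Stack dates $1,\dots,n$ in vectors $y^\circ$ and $r^\circ$, and fix a real vector $\tau$. The shift by $Dx$ changes $\tau'y^\circ$ by $g'x$ for some constant vector $g$. So $H=\exp(i\tau'y^\circ-ig'r^\circ)$ is invariant under these shifts. By Lemma 1(ii), the measure

$$
B\mapsto E[\exp(i\tau'y^\circ)1\{r^\circ\in B\}]
$$

has an analytic density, namely $e^{ig'x}$ times the density in the lemma.

By (10), the distribution of $(Y_1,\dots,Y_n)$ determines this density on the positive orthant, and hence everywhere. Since $\tau$ is arbitrary, it determines the distribution of $(Y_1^\circ,\dots,Y_n^\circ)$.

Now $Y_0^\circ=Y_0$, and $EY_h^\circ=EW_t+\bar\nu\sum_{j\ge h}\theta_j$ for $h\geq0$. Since $\theta_0^r=1$,

$$
\theta_h=\frac{EY_h^\circ-EY^\circ_{h+1}}{Er_0^\circ-Er_1^\circ}.
$$

This proves the first claim. For the second, $(Y^\circ_{t+1},\dots,Y^\circ_{t+n})$ converges in distribution to $(W_1,\dots,W_n)$ as $t\to\infty$. ∎

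### A.3 Proof of Proposition 2

Call a stationary process *unpredictable* if its conditional mean at date $t$ given $\mathcal Y_{t-m}$ is constant for some $m$. Linear combinations and lag polynomials preserve this property. Let $\phi=\det\Phi$.

**Lemma 2.** *Under Assumptions 1 and 3, $\chi(L)\nu_t$ is not unpredictable for any nonzero polynomial $\chi$.*

The proposition follows from this lemma. Because $\phi\Phi^{-1}$ is a polynomial, $\phi(L)W_t$ is a constant plus a finite moving average of $u_t$, so it is unpredictable. For the same reason, $P^y=\phi\theta^y$ and $P^r=\phi\theta^r$ are polynomials, with $P^r(0)=1$. The choice $a=\phi P^r$, $b=\phi P^y$ eliminates the wedge from $a(L)y_t-b(L)r_t$, and so solves (7) for large $q$.

For any solution of (7), equation (4) gives

$$
\phi\,(ay_t-br_t)=(a,-b)\,\phi W_t+(aP^y-bP^r)\nu_t.
$$

The last term must be unpredictable. Lemma 2 gives $aP^y=bP^r$, that is, $b=\widetilde\beta a$. Finally, an observationally equivalent model has the same solutions of (7), and one of them has $a(0)=1$ and $b/a$ equal to that model's $\widetilde\beta$. ∎

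*Proof of Lemma 2.* Suppose $\chi(L)\nu_t$ is unpredictable and $\chi\ne0$.

**Step 1: a stable recursion.** The forecasts $f_h=E(\nu_h-\bar\nu\mid\mathcal Y_0)$ satisfy $\chi(L)f_h=0$ for large $h$. They are therefore eventually an exponential polynomial in $h$ with coefficients in $L^2$. They tend to zero in $L^2$, by the reverse martingale theorem and the triviality of $\bigcap_t\mathcal F_t$. So only bases of modulus below one occur.

We may thus replace $\chi$ by a real polynomial with $\chi(0)=1$ and no zeros in $|z|\le1$, such that, for some $m_0>\deg\chi$,

$$
E[\chi(L)\nu_{t+m}\mid\mathcal Y_t]=\chi(1)\bar\nu\ne0\qquad\text{for all } m\ge m_0. \tag{11}
$$

Under Assumption 3(a), averaging (11) with $t=0$ and $m=m_0$ over the event $B$ gives a contradiction for small $\epsilon$. From now on, suppose that 3(b) holds.

**Step 2: removing the bound from the past.** Fix $m\ge m_0$ and define the Lipschitz function

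$$
G(x)=\sum_i\chi_iN_{m-i}(x)-\chi(1)\bar\nu,\qquad x\in\mathbb R^m.
$$

On the event in (10), $\nu_{n+h}=N_h(r^\circ_{n+1},\dots,r^\circ_{n+h})$. By (11), the measure

$$
B\mapsto E[G(r^\circ_{n+1},\dots,r^\circ_{n+m})\,1\{(r_1^\circ,\dots,r_n^\circ)\in B\}]
$$

vanishes on the positive orthant. By Lemma 1(ii), applied with $n+m$ dates, it vanishes everywhere.

Integrate a bounded Lipschitz function of $(r^\circ_{n-J},\dots,r_n^\circ)$ against this measure and let $n\to\infty$. Mean-square convergence and stationarity allow $r^\circ$ to be replaced by $w$. Since $J$ is arbitrary,

$$
E[G(\mathbf w)\mid w_0,w_{-1},\dots]=0,\qquad \mathbf w=(w_1,\dots,w_m)'. \tag{12}
$$

**Step 3: differentiating along a root.** Let $\hat{\mathbf w}=E(\mathbf w\mid\mathcal F_0)$ and $F_0(x)=EG(x+\mathbf w-\hat{\mathbf w})$. Then $E[G(\mathbf w)\mid\mathcal F_0]=F_0(\hat{\mathbf w})$. The forecast error has a density, and $G$ has bounded derivatives almost everywhere. Lemma 1(i), applied to those derivatives, shows that $F_0$ is smooth. Its derivatives of order $l\ge1$ are uniformly bounded by $C^ll!$ for some $C$.

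Let $e_t=\phi(L)(w_t-Ew_t)$. This is a linear function of $U_t=(u_t',\dots,u_{t-d}')'$ for some fixed $d$. Let $\mathcal N$ be the class of smooth real functions $F$ whose derivatives of each positive order are bounded and which satisfy

$$
E[F(\hat{\mathbf w})\mid e_0,e_{-1},\dots]=0.
$$

By (12), $F_0\in\mathcal N$. We show that $F\in\mathcal N$ implies $\partial_vF\in\mathcal N$, where $v$ is the path in 3(b)(i), truncated at $m$.

The tool is the cumulant expansion (see Barbour, 1986). Take $K$ from 3(b)(ii); in the Normal case, take any $K$ with $\bar\rho^{K+1}<|\rho|$. For smooth $g$ with bounded derivatives of positive order,

$$
E[e_tg(U_t)]=\sum_{1\le|\alpha|\le K}\frac{c_\alpha}{\alpha!}E\,\partial^\alpha g(U_t)+O\Big(\max_{|\alpha|=K+1}\|\partial^\alpha g\|_\infty\Big). \tag{13}
$$

Here $c_\alpha$ is the joint cumulant of $e_t$ and the elements of $U_t$ listed by the multi-index $\alpha$. For polynomials of degree at most $K$, (13) is the exact relation between moments and cumulants. The general case follows by Taylor expansion at zero, using $E\|U_t\|^{K+2}<\infty$.

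Let $Z$ be a bounded function of $e_0,\dots,e_{-J}$, and let $t>J+d$. Write $\hat{\mathbf w}=\hat{\mathbf w}^{(t)}+\Lambda_tU_{-t}$, where $(\hat{\mathbf w}^{(t)},Z)$ is independent of $U_{-t}$. The entries of $\Lambda_t$ are moving average coefficients of $w$. For large $t$, they are exponential polynomials in $t$ whose bases are roots.

Apply (13) at date $-t$ to $g(U)=E[F(\hat{\mathbf w}^{(t)}+\Lambda_tU)Z]$. The left side is $E[F(\hat{\mathbf w})Ze_{-t}]=0$. The right side has three parts.

- The terms of order one sum to
$$
\sum_{h=1}^mE[\partial_hF(\hat{\mathbf w})Z]\operatorname{cov}(w_h,e_{-t})=\sum_{h=1}^mE[\partial_hF(\hat{\mathbf w})Z]\sum_j\phi_j\Gamma(t+h+j).
$$
- The terms of order $j\in\{2,\dots,K\}$ are linear combinations of products of $j$ entries of $\Lambda_t$. The coefficients involve only cumulants and the numbers $E[\partial^\alpha F(\hat{\mathbf w})Z]$, which do not depend on $t$. These terms are thus exponential polynomials whose bases are products of $j$ roots. They vanish in the Normal case. Otherwise, by 3(b)(ii), none has base $\rho$.
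- The remainder is $O(\|\Lambda_t\|^{K+1})=O(\varrho^t)$ for some $\varrho<|\rho|$.

An exponential polynomial that is $O(\varrho^t)$ has no base of modulus above $\varrho$, because its generating function has no pole in $|z|<1/\varrho$. So the part of the first-order terms with base $\rho$ is zero. If $P_\rho$ has leading term $p_0t^l$, the coefficient of $t^l\rho^t$ gives

$$
p_0\,\phi(\rho)\sum_{h=1}^m\rho^hE[\partial_hF(\hat{\mathbf w})Z]=0.
$$

We have $\phi(\rho)\ne0$ because $|\rho|<1$. Multiplying the sum by $v_*$ and taking real parts gives $E[\partial_vF(\hat{\mathbf w})Z]=0$. Since $Z$ and $J$ are arbitrary, $\partial_vF\in\mathcal N$.

By induction, $E\,\partial_v^lF_0(\hat{\mathbf w})=0$ for all $l\ge0$. The derivative bounds make $s\mapsto EF_0(\hat{\mathbf w}+sv)$ analytic on $\mathbb R$. Hence

$$
EG(\mathbf w+sv)=0\qquad\text{for all } s\in\mathbb R. \tag{14}
$$

**Step 4: contradiction.** Define

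$$
\bar N_h(s)=EN_h(w+sv),\qquad \bar R_h(s)=E\max(S_h(w+sv),0).
$$

Equation (14) holds for every $m\ge m_0$, so $\sum_i\chi_i(\bar N_{m-i}(s)-\bar\nu)=0$ for all such $m$. The functions $\bar N_h$ therefore span a finite-dimensional space. Since the recursion is stable, $\bar N_h(s)\to\bar\nu$ as $h\to\infty$ for each $s$. By (8),

$$
\bar R_h(s)=Ew_t+sv_h+\sum_{j=0}^{h-1}\theta_j^r\bar N_{h-j}(s)\;\longrightarrow\;Ew_t+\theta^r(1)\bar\nu=Er_t.
$$

So all the $\bar N_h$ and $\bar R_h$ lie in one finite-dimensional space of functions of $s$. Let $\mathcal V$ be the subspace of those functions that tend to zero as $s\to+\infty$. Being finite-dimensional, $\mathcal V$ is closed under pointwise limits.

Each $S_h$ is Lipschitz and positively homogeneous. Hence, for $s>0$,

$$
|S_h(w+sv)-sS_h(v)|\le C_h\|(w_1,\dots,w_h)\|.
$$

By dominated convergence, $\bar N_h\in\mathcal V$ if $S_h(v)>0$, and $\bar R_h\in\mathcal V$ if $S_h(v)<0$. By 3(b)(i), one of these cases occurs for infinitely many $h$. Passing to the limit, $\mathcal V$ contains the positive constant $\bar\nu$ or the positive constant $Er_t$. This is impossible. ∎

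### A.4 Proof of Proposition 3

The rectangles generate $\mathcal Y_t$, so the population moments in (9) vanish exactly when (7) holds. Let $q_0$ be the smallest $q$ for which (7) has a solution with $a(0)=1$.

For $q\le q_0$, the only solution with $a(0)=0$ is zero. Indeed, if $a=0$, Proposition 2 gives $b=0$, and then $c_1=0$. Otherwise, write $a=L^ja_1$ with $j\ge1$ and $a_1(0)\ne0$. Then $b=\widetilde\beta a$ is also divisible by $L^j$. Cancelling $L^j$ and rescaling gives a normalized solution of order $q-j<q_0$, a contradiction.

Hence, for $q\le q_0$, the linear map $J_q$ from the free coefficients to the population moments is injective. The population minimum is positive for $q<q_0$. For $q=q_0$ it is zero and is attained at a unique point.

Tail triviality implies ergodicity, so the sample moments converge in $\ell^2$. The treatment of presample data changes them by $O_p(T^{-1})$. For $q<q_0$, the minimum in (9) therefore converges to a positive limit.

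At $q_0$ and the true coefficients, the summands $m_t=[a(L)y_t-b(L)r_t-c_1]Z_{t-q_0-1}$ are $\mathcal Y_t$-measurable and square integrable, with $E(m_t\mid\mathcal Y_{t-q_0-1})=0$. Summands more than $q_0$ periods apart are orthogonal, so their average is $O_p(T^{-1/2})$. Thus $q_0$ is selected with probability tending to one.

Writing $J=J_{q_0}$ and $J'$ for its adjoint, $\sqrt T$ times the estimation error equals

$$
-(J'J)^{-1}T^{-1/2}\sum_tJ'm_t+o_p(1).
$$

A stationary, ergodic, square-integrable adapted sequence whose conditional mean a fixed number of periods ahead is zero obeys the central limit theorem (Gordin, 1969). This applies to the finite-dimensional sequence $J'm_t$. Each coefficient of $b/a$ is a polynomial in the coefficients of $a$ and $b$, so the delta method completes the proof. ∎

### A.5 Proof of Proposition 4

Fix $\lambda\in[0,1)$ and define

$$
\Xi(L)=\frac{\vartheta(L)-\lambda\Phi(L)\iota}{1-\lambda}.
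$$

The last element of $\Xi(0)$ is one. Choose $\sigma>0$ such that $\Omega-\sigma^2\Xi(z)\Xi(z^{-1})'$ is positive definite on $|z|=1$. It remains so after subtracting $\epsilon I$ for a small $\epsilon>0$.

By the matrix Fejér–Riesz theorem (Hannan, 1970, Chapter II), a Laurent polynomial of degree at most $p$ with real matrix coefficients that is positive definite on the unit circle equals $Q(z)Q(z^{-1})'$ for a real polynomial $Q$ of degree at most $p$. Thus

$$
\Omega=\sigma^2\,\Xi(z)\Xi(z^{-1})'+Q(z)Q(z^{-1})'+\epsilon I.
$$

Take mutually independent i.i.d. sequences $\eta_t\sim N(0,\sigma^2)$, $\zeta_t\sim N(0,I_k)$ and $\omega_t\sim N(0,\epsilon I_k)$, and set

$$
u_t=\Xi(L)\eta_t+Q(L)\zeta_t+\omega_t.
$$

This Gaussian process has constant autocovariance generating function $\Omega$, so it is i.i.d. $N(0,\Omega)$. Generate $(X_t,\nu_t)$ from it as in the original model. Then $X$ has its original distribution.

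Define $r_t^*=r_t-\nu_t$, $r_t^e=r_t-\lambda\nu_t$, $r_t^n=r_t^*-\eta_t$ and $z_t=\zeta_t$. Then $r_t=\max(r_t^*,0)$, $r^e_t=\lambda r_t^*+(1-\lambda)r_t$, and $r_t^e-r_t^n=\eta_t+(1-\lambda)\nu_t$. Substituting in (3) gives

$$
\begin{aligned}
\Phi(L)\begin{pmatrix}X_{1t}\\ r_t^e\end{pmatrix}&=c+\Xi(L)(r_t^e-r_t^n)+Q(L)z_t+\omega_t,\\
z_t&=\zeta_t,\\
r_t^e-r_t^n&=\eta_t+(r_t^e-r_t^*).
\end{aligned}
$$

This is a system of the form (5), with $2k$ non-policy variables $(X_{1t},r_t^n,z_t)$, efficacy $\lambda$, and policy rule $r_t^*=r_t^n+\eta_t$.

In the coordinates $(X_{1t},r_t^e,z_t,r_t^e-r_t^n)$, its lag polynomial is block triangular with determinant $\det\Phi$. So $A(0)$ is invertible and the system is stable. The impact of $\eta_t$ on the unconstrained rate is the last element of $\Xi(0)$, so $\kappa=1$ and the model is coherent. All variables are square-integrable functions of current and past values of the nonsingular Normal shocks $(\omega_t,\zeta_t,\eta_t)$. Hence Assumptions 1 and 2 hold. ∎
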